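\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tempered Recursive Distillation: The Exact Limit of Teacher Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In anchored recursive distillation, each student learns a mixture of a base teacher, with weight $\alpha$, and the preceding student. Flouro and Chadwick showed that at unit temperature every $\alpha>0$ gives a unique, globally attracting fixed point, and they left temperature-scaled operators open. We determine exactly how far their guarantee extends. If the preceding student is read at temperature $T<1$ on a vocabulary of $V$ tokens, then every teacher yields a unique, globally attracting fixed point if and only if
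\[
V\le 2+\frac{2(T+\alpha-1)}{1-T}\,(1-\alpha)^{-1/(1-T)}.
\]
Beyond this bound an open set of teachers has several attracting fixed points. The least sufficient ratio of teacher data to student data therefore grows as $V^{1-T}$; at $T=1/2$ it equals $\sqrt{V/2}$. A recent sufficient condition for the corresponding synthetic-data flow requires a ratio of at least $2V^2/T$. We also find the exact worst-case convergence rate. For $T>1$ and $V\ge3$ it does not improve with $\alpha$ at all. The main step is a sharp inequality: we compute the largest factor by which lowering the temperature can increase a variance or a KL divergence.
\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Recursive Learning, Temperature Scaling, Fixed-Point Analysis, Sharp Thresholds
\end{IEEEkeywords}

\subsection*{Why an Exact Threshold Is Needed}
A language model that produces training data is often sampled below unit temperature. This favors its likely tokens, and the next generation inherits the preference. An anchor to the base teacher opposes this feedback. A sufficient condition identifies some anchors that are strong enough, but it cannot tell us whether a weaker one would do. That requires a matching lower bound.

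\section{Introduction}

Recursive meta-distillation~\cite{FC} applies knowledge distillation~\cite{Hinton} over many generations. In its canonical form, a base teacher $p$ and the current student $x_g$ define the target $\alpha p+(1-\alpha)x_g$ for the next student. With exact fitting, the KL divergence from $p$ shrinks by a factor of at most $1-\alpha$ in each generation, whatever the teacher and the vocabulary. Flouro and Chadwick name the extension to non-unit temperature as a central open direction.

We study the resulting nonlinear recursion,
\begin{equation}\label{eq:rec}
x_{g+1}(i)=\alpha\,p(i)+(1-\alpha)\,\frac{x_g(i)^{1/T}}{\sum_j x_g(j)^{1/T}},
\end{equation}
and ask for which $(\alpha,T,V)$ it forgets its initial student, for every teacher.

\subsection{Contributions}

\begin{enumerate}
\item Sharp Variance Comparison: We find the best constant comparing variances before and after the temperature is lowered. It is attained by a distribution with two tied leading tokens and a flat tail (Theorem~\ref{thm:var}).

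\item Exact Threshold: For $T<1$, we prove that the bound in the abstract is necessary and sufficient, including the case of equality (Theorem~\ref{thm:main}). In particular, no fixed $\alpha<1$ works for all vocabularies.

\item Exact Rates: We determine the worst-case convergence rate up to the threshold, and also for $T>1$ and $V\ge3$ (Theorem~\ref{thm:rate}).

\item Memory and Accumulated Data: The same constant governs meta-teachers that average past generations, and the synthetic-data flow of~\cite{GT,MSGT} (Corollaries~\ref{cor:memory} and~\ref{cor:flow}).

\item Bias: For every $T\ne1$, the best vocabulary-free bound on the limiting divergence from the teacher is $\log(1/\alpha)$ (Proposition~\ref{prop:bias}).
\end{enumerate}

\noindent Table~\ref{tab:comparison} sets the threshold beside earlier conditions.

\subsection{Organization}

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:structure} gives the basic properties of the operator. Section~\ref{sec:contraction} proves the sharp inequality. Section~\ref{sec:fixed} derives the threshold and the rates, and Section~\ref{sec:bias} treats bias. Sections~\ref{sec:prior}--\ref{sec:conclusion} cover earlier work, parameter choice and open questions.

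The map~\eqref{eq:rec} also appears outside distillation. Marchi et al.~\cite{Heat} showed that temperature causes degeneration in closed training loops without an anchor. Later work~\cite{GT,MSGT} gave sufficient amounts of real data, and~\cite{MSGT} describes the exact minimum as an open question. The same map governs the P\'olya urn with wages of Gottfried and Grosskinsky~\cite{GG}, who found the threshold for two outcomes. To our knowledge, the exact worst-case threshold was not known for any $V\ge3$.

\section{Setup and Notation}
\label{sec:setup}

\subsection{Tempered Distillation Setting}

\begin{definition}[Tempered Meta-Teacher Operator]
Let $\Delta$ be the set of strictly positive probability vectors on $V\ge2$ tokens. Fix a teacher $p\in\Delta$, an anchor weight $\alpha\in(0,1)$ and a temperature $T>0$. Write $\beta=1-\alpha$ and $\gamma=1/T$, and set
\[
Z(x)=\sum_i x_i^\gamma,\qquad \Phi(x)_i=\frac{x_i^\gamma}{Z(x)},\qquad F(x)=\alpha p+\beta\,\Phi(x).
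\]
An \emph{orbit} is a sequence $x_{g+1}=F(x_g)$ in $\Delta$. The subscript $g$ always counts generations, and $x_g(i)$ is the $i$th coordinate of $x_g$. A fixed point is \emph{attracting} if it is Lyapunov stable and all nearby orbits converge to it. It is \emph{globally attracting} if, in addition, all orbits converge to it.
\end{definition}

\subsection{Standing Assumptions}

As in the convergence theorems of~\cite{FC}, distributions are positive and each student fits its target exactly. Different inputs then evolve separately, so we fix one input. Logarithms are natural.

\begin{remark}[Placement of the Temperature]\label{rem:place}
Write $\Phi_T$ for scaling at temperature $T$. Suppose that the teacher, the old student and the new student have separate temperatures:
\[
\Phi_{T_c}(s_{g+1})=\alpha\,\Phi_{T_a}(p)+\beta\,\Phi_{T_b}(s_g).
\]
Then $x_g=\Phi_{T_c}(s_g)$ follows~\eqref{eq:rec} with teacher $\Phi_{T_a}(p)$ and temperature $T_b/T_c$. If instead $s_{g+1}=\Phi_T(\alpha p+\beta s_g)$, then $x_g=\alpha p+\beta s_g$ follows~\eqref{eq:rec}. The threshold below therefore covers these variants. A fixed mixture of base teachers can be absorbed into $p$.
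\end{remark}

\subsection{The Critical Constant}

\begin{definition}[Amplification Constant]
For $T<1$, let $L=L_V(T)$ be the unique solution in $[\gamma,\infty)$ of
\begin{equation}\label{eq:L}
2(L-\gamma)\,L^{1/(\gamma-1)}=(V-2)(\gamma-1).
\end{equation}
Put $\rho=\beta L$ and
\[
V^*(\alpha,T)=2+\frac{2(T+\alpha-1)}{1-T}\,(1-\alpha)^{-1/(1-T)}.
\]
\end{definition}

The left side of~\eqref{eq:L} increases from $0$ to $\infty$ on $[\gamma,\infty)$ and is negative on $(0,\gamma)$. Thus $L_V$ increases with $V$, and evaluating the left side at $1/\beta$ gives
\begin{equation}\label{eq:equiv}
\rho\le1\iff V\le V^*(\alpha,T),
\end{equation}
with equality on one side exactly when there is equality on the other.

\section{Structure of Tempered Operators}
\label{sec:structure}

\subsection{Relation to the Meta-Teacher Axioms}

For every $T$, the operator $F$ satisfies the five axioms of~\cite{FC}. Its output is normalized and positive, it is continuous, and $F(x)\ge\alpha p$ gives anchoring. For monotonicity, note that $\KL(p\|\alpha p+(1-\alpha)\Phi(x))$ is convex and nonnegative in $\alpha$ and vanishes at $\alpha=1$. The examples below therefore also show that these axioms alone do not imply a unique fixed point.

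\subsection{A Descent Principle}

We represent $x\in\Delta$ by logits $\theta\in\mathbb R^V$, with $x_i\propto e^{\theta_i}$. Define
\[
A(\theta)=\log\sum_i e^{\theta_i},\qquad B(\theta)=T A(\theta/T),\qquad
E(\theta)=A(\theta)-\beta B(\theta)-\alpha\langle p,\theta\rangle .
\]
Then $\nabla A=x$, $\nabla B=\Phi(x)$, and for $f\in\mathbb R^V$,
\begin{equation}\label{eq:hess}
f^\top\nabla^2A\,f=\Var_x(f),\qquad f^\top\nabla^2B\,f=\gamma\Var_{\Phi(x)}(f).
\end{equation}
Adding a constant to all logits leaves $E$ unchanged, so we may also write
\[
E(x)=-\alpha\sum_i p_i\log x_i-\beta T\log Z(x).
\]
This tends to $\infty$ at the boundary of $\Delta$. Since $\nabla_\theta E=x-F(x)$, the critical points of $E$ are the fixed points of $F$. A potential of this form is used in~\cite{GG}, and part~(a) below is the usual concave--convex descent argument~\cite{YR}.

\begin{lemma}[Descent and Convergence]\label{lem:descent}
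Let $T<1$.
\begin{enumerate}
\item[(a)] $E(x)-E(F(x))\ge\KL(F(x)\|x)$ for all $x\in\Delta$.
\item[(b)] $F$ has finitely many fixed points.
\item[(c)] Every orbit converges to a fixed point, and every local minimizer of $E$ is attracting.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\theta=\log x$ and $\theta'=\log F(x)$, so that $A(\theta)=A(\theta')=0$. Convexity of $B$ gives
\[
E(\theta)-E(\theta')\ge\langle\alpha p+\beta\nabla B(\theta),\theta'-\theta\rangle=\KL(F(x)\|x).
\]

(b) Given a fixed point $x$, put $y=(\beta/Z(x))^{1/(\gamma-1)}x$ and $\phi(t)=t-t^\gamma$. The fixed-point equation gives $\phi(y_i)=cp_i$ for some $c>0$, so $y_i\in(0,1)$. Also
\begin{equation}\label{eq:ratio}
\sum_i y_i^\gamma\Big/\sum_i y_i=\beta .
\end{equation}
The function $\phi$ is strictly concave, vanishes at $0$ and $1$, and has a nondegenerate maximum at some $t_0$. Hence
$\chi(t)=\sgn(t-t_0)\sqrt{1-\phi(t)/\phi(t_0)}$
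is an analytic diffeomorphism from $(0,1)$ onto $(-1,1)$. With $r_i=p_i/\max_jp_j$, there are $s\in[0,1)$ and a choice of signs such that
\[
y_i=\chi^{-1}\Big(\pm\sqrt{1-r_i(1-s^2)}\Big)\quad\text{for all }i .
\]
When $r_i=1$, read the square root as $s$. For each choice of signs, this defines an analytic function $y(s)$ on $(-1,1)$. As $s\to1$, each $y_i$ tends to $0$ or $1$, so the left side of~\eqref{eq:ratio} tends to $0$ or $1$. Neither equals $\beta$. By analyticity, \eqref{eq:ratio} has finitely many solutions $s\in[0,1)$, and each determines $x=y/\sum_iy_i$.

(c) After one step an orbit lies in the compact set $\{x\in\Delta:x\ge\alpha p\}$. By (a), $x_{g+1}-x_g\to0$. The limit points therefore form a connected set of fixed points, which is a single point by (b). A local minimizer of $E$ is an isolated critical point, so it is a strict local minimizer. By (a), $E$ is a strict Lyapunov function near it.
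\end{proof}

\section{Contraction Analysis}
\label{sec:contraction}

\subsection{Sharp Variance Comparison}

By~\eqref{eq:hess}, the potential $E$ is convex in the logits exactly when $\beta\gamma\Var_{\Phi(x)}\le\Var_x$ for all $x$. The next theorem decides when this holds.

\begin{theorem}[Sharp Variance Comparison]\label{thm:var}
Let $T<1$. For all $x\in\Delta$ and $f\in\mathbb R^V$,
\[
\gamma\Var_{\Phi(x)}(f)\le L\,\Var_x(f).
\]
Equality holds for $f=(1,-1,0,\dots,0)$ at $\bar x\propto(1,1,\bar b,\dots,\bar b)$, where $\bar b=L^{-1/(\gamma-1)}<1$.
\end{theorem}

\begin{proof}
We maximize the variance ratio over $x$. If the two largest coordinates of a maximizer are tied, the bound is direct. Otherwise, the first-order conditions allow at most three distinct coordinate values. We bound the case of two values and exclude three by a second variation.

\emph{Step 1: The extremal family.}
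The maximum of $\gamma b-L_nb^\gamma$ over $b\ge0$ is $(\gamma-1)L_n^{-1/(\gamma-1)}$, attained at $b=L_n^{-1/(\gamma-1)}$. Together with~\eqref{eq:L}, this gives
\begin{equation}\label{eq:family}
\gamma\,\frac{2+(n-2)b}{2+(n-2)b^\gamma}\le L_n\qquad(n\ge2,\ b\ge0),
\end{equation}
with equality at that $b$. For $x\propto(1,1,b,\dots,b)$ and $f=(1,-1,0,\dots,0)$, the variance ratio is $\Phi(x)_1/x_1$, which is the fraction in~\eqref{eq:family}. This proves the equality statement.

\emph{Step 2: An eigenvalue problem.}
Write $\pi=\Phi(x)$ and
\begin{equation}\label{eq:M}
d_i=\frac{x_i^{\gamma-1}}{Z(x)},\qquad v_i=\frac{x_i^{\gamma-1/2}}{Z(x)},\qquad M(x)=\diag(d)-vv^\top .
\end{equation}
The quadratic form of $M(x)$ at the vector $(\sqrt{x_i}f_i)_i$ is $\Var_\pi(f)$. After centering $f$ under $x$, the squared length of this vector is $\Var_x(f)$. It suffices to bound the top eigenvalue of $M(x)$ by $L_V/\gamma$.

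Since $\gamma>1$, the matrix $M$ is continuous on the closed simplex, and a zero coordinate gives a zero row and column. Choose $x$ in the closed simplex to maximize the top eigenvalue, and call the maximum $m$. Step~1 gives $m\ge1$, so the support of $x$ has size $n\ge2$. Delete the zero coordinates and order the others as $x_1\ge\dots\ge x_n>0$. Since $L_n\le L_V$, it is enough to show $\gamma m\le L_n$.

Interlacing for a rank-one update gives $d_2\le m\le d_1$, and at most one eigenvalue exceeds $d_2$. If $x_1=x_2$, then
\[
m=d_1=\frac{2+\sum_{i\ge3}x_i/x_1}{2+\sum_{i\ge3}(x_i/x_1)^\gamma}.
\]
Jensen's inequality in the denominator and~\eqref{eq:family} give $\gamma m\le L_n$. From now on assume $x_1>x_2$.

\emph{Step 3: At most three distinct coordinates.}
A positive number $\nu\notin\{d_i\}$ is an eigenvalue of $M(x)$ exactly when $\sum_iv_i^2/(d_i-\nu)=1$. Since $v_i^2=\pi_id_i$, this is equivalent to
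\begin{equation}\label{eq:secular}
\sum_i\frac{\pi_i}{d_i-\nu}=0 .
\end{equation}
The left side runs from $-\infty$ to $+\infty$ on $(d_2,d_1)$. Thus $d_2<m<d_1$, and $m$ solves~\eqref{eq:secular}.

Rescale $x$ to the vector $y$ with $y_i^{\gamma-1}=d_i/m$. Then $y_1>1>y_2\ge\dots\ge y_n$, and
\begin{equation}\label{eq:constraint}
m=\frac{\sum_iy_i}{\sum_iy_i^\gamma},\qquad \sum_iw(y_i)=0,\qquad\text{where } w(t)=\frac{t^\gamma}{1-t^{\gamma-1}} .
\end{equation}
Conversely, let $\tilde y$ be near $y$ with $\sum_iw(\tilde y_i)=0$. By~\eqref{eq:secular}, the number $\sum_i\tilde y_i/\sum_i\tilde y_i^\gamma$ is an eigenvalue of $M(\tilde y/\sum_i\tilde y_i)$, so it is at most $m$. Hence $y$ is a local minimizer of
\[
\sum_ik(y_i),\qquad k(t)=mt^\gamma-t,
\]
subject to $\sum_iw(y_i)=0$. With $z=t^{\gamma-1}$ and $\ell=\gamma m>1$,
\[
k'(t)=\ell z-1,\qquad w'(t)=\frac{z(\gamma-z)}{(1-z)^2}.
\]
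The constraint is regular because $w'(y_2)>0$. So there is a multiplier $\lambda$ with $k'(y_i)=\lambda w'(y_i)$ for all $i$. In other words, every $y_i^{\gamma-1}$ is a root of the cubic
\[
P(z)=(\ell z-1)(1-z)^2-\lambda z(\gamma-z).
\]
Thus $y$ has two or three distinct coordinate values.

\emph{Step 4: Two values.}
Here $x\propto(t,1,\dots,1)$ with $t>1$, and solving~\eqref{eq:secular} gives
\[
m=\frac{\pi_1(1-\pi_1)}{x_1(1-x_1)}=t^{\gamma-1}\frac{(t+n-1)^2}{(t^\gamma+n-1)^2}.
\]
The function $s\mapsto(2s+n-2)/(s+n-1)^2$ has derivative $2(1-s)/(s+n-1)^3$, so it decreases for $s\ge1$. Comparing its values at $t$ and $t^\gamma$ yields
\[
m\le t^{\gamma-1}\frac{2t+n-2}{2t^\gamma+n-2}.
\]
Now~\eqref{eq:family} with $b=1/t$ gives $\gamma m\le L_n$.

\emph{Step 5: Three values are impossible.}
Suppose that the values are $a_1>1>a_2>a_3$, with multiplicities $n_1=1$, $n_2$ and $n_3$. The numbers $z_j=a_j^{\gamma-1}$ are the three roots of $P$. Its leading coefficient is positive, so $P'(z_1)$ and $P'(z_3)$ are positive and $P'(z_2)$ is negative. Also $P(1)=-\lambda(\gamma-1)$ is negative, so $\lambda>0$. The equation $P(z_j)=0$ then shows that $\ell z_j-1$ and $\gamma-z_j$ have the same sign. The first is positive for $j=1$ and the second for $j=2,3$. Hence both are positive for all $j$.

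The Hessian of the Lagrangian $\sum_i(k-\lambda w)(y_i)$ is diagonal. Its entry at a coordinate of value $a_j$ is
\[
H_j=\frac{(\gamma-1)z_jP'(z_j)}{a_j(1-z_j)^2}.
\]
This Hessian must be nonnegative on the tangent space of the constraint. If $n_2\ge2$, moving two coordinates of value $a_2$ in opposite directions would violate this, since $H_2<0$. So $n_2=1$.

Define
\[
c_j=\frac{\ell z_j-1}{P'(z_j)},\qquad N_j=n_ja_j(\gamma-z_j)>0 .
\]
Then $c_1,c_3>0$. Moreover $c_1+c_2+c_3=0$, because this sum is a multiple of the second divided difference of a linear function. The direction that moves each coordinate of value $a_j$ by $c_j/(n_jw'(a_j))$ is therefore tangent to the constraint. Using
\[
w'(a_j)^2=\frac{z_j(\gamma-z_j)}{(1-z_j)^2}\cdot\frac{\ell z_j-1}{\lambda},
\]
the Hessian in this direction equals
\begin{equation}\label{eq:second}
\sum_{j=1}^3\frac{c_j^2H_j}{n_jw'(a_j)^2}
=\lambda(\gamma-1)\sum_{j=1}^3\frac{c_j}{N_j}
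=\lambda(\gamma-1)\sum_{j\in\{1,3\}}c_j\Big(\frac1{N_j}-\frac1{N_2}\Big).
\end{equation}
We show that $N_3>N_2$ and $N_1>N_2$.

For the first inequality put $\sigma_j=z_j/(1-z_j)$, so that $\sigma_1<0<\sigma_2,\sigma_3$. Since the $z_j$ are the roots of $P$,
\[
\sigma_1+\sigma_2+\sigma_3=\frac{P'(1)}{P(1)}-3=\frac{\gamma-2}{\gamma-1}-3<0 .
\]
The constraint in~\eqref{eq:constraint} now gives
\[
a_2\sigma_2+n_3a_3\sigma_3=a_1|\sigma_1|>a_2(\sigma_2+\sigma_3).
\]
Thus $n_3a_3>a_2$. As $\gamma-z_3>\gamma-z_2$, we obtain $N_3>N_2$.

For the second put $\eta=\gamma-1$ and $u_j=(\gamma-z_j)/\eta$, so that $0<u_1<1<u_2$. The equation $P(z_j)=0$ reads
\[
\eta\,(\ell-1/z_j)\,(u_j+1/u_j-2)=\lambda .
\]
Since $\ell-1/z_1>\ell-1/z_2>0$, we get $u_1+1/u_1<u_2+1/u_2$, that is, $u_1>1/u_2$. For $j=1,2$ we have $N_j=\eta e^{\psi(u_j)}$, where
\[
\psi(u)=\log u+\eta^{-1}\log\big(1+\eta(1-u)\big).
\]
The function $\psi$ increases on $(0,1)$. Therefore
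\begin{align*}
\psi(u_1)-\psi(u_2)&>\psi(1/u_2)-\psi(u_2)
=\int_{1/u_2}^{u_2}\frac{du}{1+\eta(1-u)}-2\log u_2\\
&\ge u_2-1/u_2-2\log u_2>0 .
\end{align*}
The second line uses Jensen's inequality. The integrand is positive and convex on the interval, since $1+\eta(1-u_2)=z_2>0$. The midpoint is at least $1$, so the integrand is at least $1$ there. Hence $N_1>N_2$.

The quantity~\eqref{eq:second} is thus negative, which contradicts local minimality. This excludes three values and completes the proof.
\end{proof}

\subsection{Consequences for KL Divergence}

For a convex function $C$, write $D_C(\theta',\theta)=C(\theta')-C(\theta)-\langle\nabla C(\theta),\theta'-\theta\rangle$. If $\theta,\theta'$ are logits of $x,x'$, then
\[
D_A(\theta',\theta)=\KL(x\|x'),\qquad D_B(\theta',\theta)=T\,\KL(\Phi(x)\|\Phi(x')).
\]

\begin{corollary}[Sharp KL Amplification]\label{cor:kl}
For $T<1$,
\[
\sup_{x\ne x'}\frac{\KL(\Phi(x)\|\Phi(x'))}{\KL(x\|x')}=\frac{L_V(T)}{T}.
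\]
At $T=1/2$ this equals $2+\sqrt{2V}$.
\end{corollary}

\begin{proof}
By~\eqref{eq:hess} and Theorem~\ref{thm:var}, $LA-B$ is convex, so $D_B\le LD_A$. For sharpness, take $x=\bar x$, perturb its logits by $t(1,-1,0,\dots,0)$, and let $t\to0$. For $\gamma=2$, equation~\eqref{eq:L} gives $L=1+\sqrt{V/2}$.
\end{proof}

The inequality $D_B\le LD_A$ says that $B$ is $L$-smooth relative to $A$ in the sense of~\cite{BBT,LFN}. We apply the three-point argument of that literature.

\begin{proposition}[Contraction Inequality]\label{prop:contract}
Let $T<1$ and let $x^*$ be a fixed point of $F$. For all $x,x'\in\Delta$,
\begin{equation}\label{eq:three}
\big\langle F(x)-x^*,\log(x'/x^*)\big\rangle\le\rho\,\big[\KL(x^*\|x')+\KL(x\|x^*)\big].
\end{equation}
In particular,
\begin{equation}\label{eq:contract}
\KL(F(x)\|x^*)+(1-\rho)\KL(x^*\|F(x))\le\rho\,\KL(x\|x^*).
\end{equation}
\end{proposition}

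\begin{proof}
Let $\theta,\theta',\theta^*$ be the logarithms of $x,x',x^*$. The left side of~\eqref{eq:three} equals
\[
\beta\langle\nabla B(\theta)-\nabla B(\theta^*),\theta'-\theta^*\rangle
=\beta\big[D_B(\theta',\theta^*)+D_B(\theta^*,\theta)-D_B(\theta',\theta)\big].
\]
Now use $0\le D_B\le LD_A$. For $x'=F(x)$, the left side of~\eqref{eq:three} is $\KL(x'\|x^*)+\KL(x^*\|x')$, which gives~\eqref{eq:contract}.
\end{proof}

\section{Fixed-Point Analysis}
\label{sec:fixed}

\subsection{The Exact Threshold}

\begin{theorem}[Exact Limit of Anchoring]\label{thm:main}
Let $\alpha,T\in(0,1)$ and $V\ge2$.
\begin{enumerate}
\item[(a)] If $V\le V^*(\alpha,T)$, then for every teacher $F$ has a unique fixed point $x^*$, and it is globally attracting. If $V<V^*(\alpha,T)$, then $\rho<1$ and, for $g\ge1$,
\[
\KL(x_g\|x^*)+(1-\rho)\KL(x^*\|x_g)\le\rho^{\,g}\,\KL(x_0\|x^*).
\]
\item[(b)] If $V>V^*(\alpha,T)$, there is a nonempty open set of teachers for which $F$ has at least two attracting fixed points. This set contains a teacher proportional to $(1,1,s,\dots,s)$ with $0<s\le1$.
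\end{enumerate}
\end{theorem}

\begin{proof}
(a) By~\eqref{eq:equiv}, $\rho\le1$. By~\eqref{eq:hess} and Theorem~\ref{thm:var}, $E$ is convex in the logits. Its critical points, taken modulo constants, form a nonempty convex set. This set is finite by Lemma~\ref{lem:descent}(b), so it consists of the minimizer alone. Lemma~\ref{lem:descent}(c) gives global attraction. Iterating~\eqref{eq:contract} gives the estimate.

(b) Now $\rho>1$. At $\bar x$, the logit Hessian of $E$ in the direction $f=(1,-1,0,\dots,0)$ equals $(1-\rho)\Var_{\bar x}(f)<0$. The Hessian does not depend on the teacher, so $\bar x$ does not minimize $E$ for any teacher.

If $V=2$, take the uniform teacher. Since $\bar x$ is uniform, a global minimizer of $E$ is not uniform, and exchanging its coordinates gives a second one.

If $V\ge3$, consider the teachers $p^s\propto(1,1,s,\dots,s)$ for $s\in(0,1]$. Suppose that for every $s$ the potential has a unique global minimizer $x^s$. By symmetry,
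\[
x^s\propto(1,1,b(s),\dots,b(s)),\qquad b(1)=1 .
\]
The bound $x^s\ge\alpha p^s$ keeps the minimizers in a compact subset of $\Delta$, locally in $s$. Together with uniqueness, this makes $b$ continuous. We have $b(s)\le1$, since otherwise exchanging the first and third coordinates of $x^s$ would lower $E$. The third coordinate is thus a smallest one, so $\Phi(x^s)_3\le x^s_3$. The fixed-point equation then gives $x^s_3\le p^s_3$. Hence $b(s)\to0$ as $s\to0$. By continuity $b(s)=\bar b$ for some $s$, so $x^s=\bar x$, a contradiction.

In both cases some teacher of the stated form has two global minimizers. They are isolated by Lemma~\ref{lem:descent}(b). Surround them by disjoint closed balls in $\Delta$ such that $E$ is strictly larger on each boundary than at the center. These strict inequalities persist for all nearby teachers. Each ball then contains an interior local minimizer, which is attracting by Lemma~\ref{lem:descent}(c).
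\end{proof}

\subsection{Exact Convergence Rates}

When every teacher has a globally attracting fixed point $x^*$, define the worst-case rate
\[
R(\alpha,T,V)=\sup_{p,\,x_0\in\Delta}\ \limsup_{g\to\infty}\ \KL(x^*\|x_g)^{1/g}.
\]

\begin{theorem}[Worst-Case Rate]\label{thm:rate}
For $T\ge1$, every teacher has a globally attracting fixed point. Moreover,
\[
R(\alpha,T,V)=
\begin{cases}
(1-\alpha)^2L_V(T)^2, & T<1,\ V\le V^*(\alpha,T),\\
(1-\alpha)^2, & T=1,\\
T^{-2}, & T>1,\ V\ge3 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Near $x^*$, the divergence $\KL(x^*\|x)$ is comparable to $\|x-x^*\|^2$. For $T=1$ the claim follows from $x_g-p=\beta^g(x_0-p)$.

\emph{Upper bounds.} For $T<1$, the Jacobian of $F$ is $\beta\gamma(\diag(\pi)-\pi\pi^\top)\diag(x)^{-1}$, with $\pi=\Phi(x)$. It is similar to $\beta\gamma M(x)$, whose eigenvalues lie in $[0,\rho]$ by Theorem~\ref{thm:var}. Linearizing at $x^*$ gives $R\le\rho^2$.

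For $T>1$, use Hilbert's projective metric
\[
h(x,x')=\max_i\log(x_i/x_i')-\min_i\log(x_i/x_i'),
\]
which is complete on $\Delta$. The map $\Phi$ multiplies it by $\gamma$. Each ratio $F(x)_i/F(x')_i$ is a weighted average of $1$ and $\Phi(x)_i/\Phi(x')_i$, and $1$ lies between the smallest and the largest of the latter ratios. So $h(F(x),F(x'))\le\gamma h(x,x')$. This proves global attraction and $R\le\gamma^2$.

\emph{Lower bounds.} Let $x^*\propto(1,1,b,\dots,b)$ and $d_i=\Phi(x^*)_i/x_i^*$. If $\beta\max_id_i<1$, then
\[
p=\big(x^*-\beta\Phi(x^*)\big)/\alpha
\]
is a teacher in $\Delta$ with fixed point $x^*$. Start with $x_0(1)\ne x_0(2)$. These two coordinates never become equal, and
\[
\frac{x_{g+1}(1)-x_{g+1}(2)}{x_g(1)-x_g(2)}
=\frac{\beta}{Z(x_g)}\cdot\frac{x_g(1)^\gamma-x_g(2)^\gamma}{x_g(1)-x_g(2)}
\longrightarrow\beta\gamma d_1 .
\]
Hence $R\ge(\beta\gamma d_1)^2$.

For $T<1$, take $b=\bar b$. Then $\beta\max_id_i=\beta d_1=\rho/\gamma<1$, and we get $R\ge\rho^2$. For $T>1$ and $V\ge3$, take $b\ge1$. The largest ratio is
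$d_1=(2+(V-2)b)/(2+(V-2)b^\gamma)$,
which equals $1$ at $b=1$ and tends to $\infty$ with $b$. So $\beta d_1$ can approach $1$ from below, and $R\ge\gamma^2$.
\end{proof}

\begin{remark}[Discontinuity at Unit Temperature]
For $\alpha=0.9$ and $V\ge3$, the worst-case rate is $0.01$ at $T=1$ and exceeds $0.98$ at $T=1.01$. The slow teachers give very small probability to two tokens. Softening then supplies almost all of the mass on those tokens, and the anchor has little control over how it is divided.
\end{remark}

\subsection{Memory and Accumulated Data}

The generalized operators of~\cite{FC} may draw on all earlier students. Averaging their outputs does not move the threshold.

\begin{corollary}[Multi-Generation Meta-Teachers]\label{cor:memory}
Let $T<1$. For each $g$, let $(v_{g,g'})_{g'\le g}$ be a probability vector, with $v_{g,g'}\to0$ as $g\to\infty$ for each fixed $g'$. Consider
\[
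x_{g+1}=\alpha p+\beta\sum_{g'\le g}v_{g,g'}\,\Phi(x_{g'}).
\]
If $V<V^*(\alpha,T)$, then $x_g\to x^*$ for every teacher and every $x_0$. If $V>V^*(\alpha,T)$, then for an open set of teachers there are two initial students with different limits.
\end{corollary}

\begin{proof}
Put $e_g=\KL(x_g\|x^*)$. If $\rho<1$, convexity and~\eqref{eq:contract} give $e_{g+1}\le\rho\sum_{g'}v_{g,g'}e_{g'}$. Thus $e_g$ is bounded and $\limsup e_g\le\rho\limsup e_g$, so $e_g\to0$. If $\rho>1$, each fixed point from Theorem~\ref{thm:main}(b) gives a constant sequence.
\end{proof}

When real and synthetic data accumulate in the ratio $\mu:1$, the training process is modeled in~\cite{GT,MSGT} by the flow
\begin{equation}\label{eq:flow}
\dot x=\Phi(x)-x+\mu(p-x)+\xi(t),\qquad \sum_i\xi_i(t)=0,
\end{equation}
where $p$ is the real distribution and $\xi$ is a training error.

\begin{corollary}[Exact Real-to-Synthetic Ratio]\label{cor:flow}
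Let $T<1$ and $\mu>0$. For $\xi=0$, the flow~\eqref{eq:flow} has a globally attracting equilibrium $x^*$ for every $p\in\Delta$ if and only if
\[
\mu\ge L_V(T)-1 .
\]
If $\mu>L-1$ and $\|\xi(t)\|_\infty\le\varepsilon<\mu p_{\min}$, where $p_{\min}=\min_ip_i$, then
\[
\limsup_{t\to\infty}\KL(x(t)\|x^*)\le\frac{(1+\mu)\,V\varepsilon^2}{(\mu p_{\min}-\varepsilon)(1+\mu-L)^2}.
\]
\end{corollary}

\begin{proof}
Set $\alpha=\mu/(1+\mu)$. Then $\dot x=(1+\mu)(F(x)-x)+\xi$ and $\rho=L/(1+\mu)$. For $\xi=0$, the equilibria are the fixed points of $F$, and
\[
\dot E=-(1+\mu)\sum_i\frac{(F(x)_i-x_i)^2}{x_i}.
\]
Since $E$ has compact sublevel sets in $\Delta$, the first claim follows from Theorem~\ref{thm:main}.

For the second we use the Lyapunov function and the coordinate bound of~\cite{MSGT}, together with~\eqref{eq:three}. Fix $0<c<(\mu p_{\min}-\varepsilon)/(1+\mu)$. From $\dot x_i\ge-(1+\mu)x_i+\mu p_{\min}-\varepsilon$, we have $x_i\ge c$ for all $i$ and all large $t$. Also $x_i^*\ge c$. Put
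\[
K=\KL(x\|x^*),\qquad f=\log(x/x^*),\qquad J=\langle x-x^*,f\rangle,\qquad\kappa=1+\mu-L .
\]
Then $J=K+\KL(x^*\|x)\ge K$ and $J\ge c\|f\|_2^2$. By~\eqref{eq:three} with $x'=x$,
\[
\dot K=\langle f,\dot x\rangle\le-\kappa J+\varepsilon\sqrt{VJ/c}\le-\frac\kappa2K+\frac{V\varepsilon^2}{2c\kappa}.
\]
So $\limsup K\le V\varepsilon^2/(c\kappa^2)$. Let $c$ increase to its upper limit.
\end{proof}

\section{Bias Perspective}
\label{sec:bias}

\subsection{Lock-In for Diffuse Teachers}

Theorem~\ref{thm:main} concerns the worst teacher. Further beyond the threshold, uniqueness fails for every sufficiently diffuse teacher. The following is an explicit form of the small-anchor behavior in~\cite[Prop.~2.3]{GG}.

\begin{proposition}[Lock-In on Any Token]\label{prop:lock}
Let $T<1$ and $\delta\in(0,1/2)$, and suppose that
\[
\alpha\|p\|_{\gamma}\le\beta\big[\delta^T(1-\delta)^{1-T}-\delta\big].
\]
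Then for each token $j$ there is an attracting fixed point $x^*$ with $\Phi(x^*)_j>1-\delta$. For $\delta=1/4$, it suffices that $\|p\|_\gamma\le\beta(1-T)/(4\alpha)$.
\end{proposition}

\begin{proof}
Let $K_j$ be the compact set of points $\alpha p+\beta r$, where $r$ is a probability vector with $r_j\ge1-\delta$. For $x\in K_j$, let $x_{-j}$ be $x$ with coordinate $j$ deleted. Then $x_j>\beta(1-\delta)$ and
\[
\|x_{-j}\|_\gamma\le\alpha\|p\|_\gamma+\beta\delta\le\beta\delta^T(1-\delta)^{1-T}.
\]
Thus $(\|x_{-j}\|_\gamma/x_j)^\gamma<\delta/(1-\delta)$, which means $\Phi(x)_j>1-\delta$. So $F$ maps $K_j$ into its interior in $\Delta$. A minimizer of $E$ over $K_j$ is a fixed point by Lemma~\ref{lem:descent}(a). It is therefore interior, and attracting by Lemma~\ref{lem:descent}(c). For $\delta=1/4$, the bracket equals $(3^{1-T}-1)/4\ge(1-T)/4$.
\end{proof}

\subsection{Distance from the Teacher}

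For $T\ne1$, the teacher is a fixed point only if it is uniform. The anchor gives the elementary bound $\KL(p\|x^*)\le\log(1/\alpha)$, since $x^*\ge\alpha p$. No better bound holds for all vocabularies.

\begin{proposition}[Worst-Case Bias]\label{prop:bias}
Fix $\alpha\in(0,1)$ and $T\ne1$. The supremum of $\KL(p\|x^*)$ over all vocabularies, teachers and attracting fixed points is $\log(1/\alpha)$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/2)$. For $T<1$, take $p$ uniform and let $V\to\infty$. Since $\|p\|_\gamma=V^{T-1}\to0$, Proposition~\ref{prop:lock} applies with $j=1$. The other tokens have total mass at most $\alpha+\beta\delta$ under $x^*$, and mass tending to $1$ under $p$. By data processing, $\liminf\KL(p\|x^*)\ge-\log(\alpha+\beta\delta)$. Let $\delta\to0$.

For $T>1$, let $p_1=1-\delta$ and spread the remaining mass evenly. As $V\to\infty$,
$Z(x^*)\ge(\alpha\delta)^\gamma(V-1)^{1-\gamma}\to\infty$,
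so $x_1^*\to\alpha(1-\delta)$. Apply data processing to the event $\{1\}$ and let $\delta\to0$.
\end{proof}

\section{Comparison to Prior Results}
\label{sec:prior}

\begin{table}[t]
\centering
\caption{Conditions for a Unique Equilibrium, with $\mu=\alpha/(1-\alpha)$}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\textbf{Source} & \textbf{Scope} & \textbf{Condition} & \textbf{Status}\\
\midrule
Flouro--Chadwick~\cite{FC} & $T=1$ & $\mu>0$ & Exact\\
Gottfried--Grosskinsky~\cite{GG} & $T\ge1$ & $\mu>0$ & Sufficient\\
Gottfried--Grosskinsky~\cite{GG} & $T<1$, $V=2$, uniform $p$ & $\mu\ge1/T-1$ & Exact\\
Gottfried--Grosskinsky~\cite{GG} & $T<1$ & $\mu$ above a Lipschitz constant of $\Phi-\mathrm{id}$ & Sufficient\\
Marchi et al.~\cite{MSGT} & Flow~\eqref{eq:flow} & Requires $\mu\ge2V^2/T$ or more & Sufficient\\
\textbf{This work} & $T<1$, all $V$, all teachers & $\mu\ge L_V(T)-1$ & \textbf{Exact}\\
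\bottomrule
\end{tabular}
\end{table}

\emph{Recursive Meta-Distillation.}
The unit-temperature theory~\cite{FC} has three conclusions: any positive anchor gives a unique limit, a stronger anchor gives faster convergence, and the limit is the teacher. The first extends to $T<1$ exactly when $V\le V^*$. The second fails in the worst case for every $T>1$ once $V\ge3$. The third fails for every $T\ne1$, by as much as $\log(1/\alpha)$.

\emph{Urn Models.}
The closest work is~\cite{GG}. Its labor share, wage vector and feedback exponent correspond to our $\alpha$, $p$ and $\gamma$. The potential, uniqueness for $T\ge1$, and the existence of a transition for $T<1$ are due to that paper. For $\gamma=2$ and $p=(0.4,0.4,0.2)$ it reports a critical weight of about $0.55$. Our formula gives $1-(1+\sqrt{3/2})^{-1}\approx0.5505$ for the worst three-token teacher, which is consistent with that value.

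\emph{Synthetic-Data Dynamics.}
Theorem~1 of~\cite{MSGT}, which builds on~\cite{GT}, gives convergence of~\eqref{eq:flow} to a Fisher--Rao ball around an equilibrium. Its hypothesis implies
\[
\mu\ge\frac{2}{T\,p_{\min}\min_ix_i^*}\ge\frac{2V^2}{T},
\]
even without training error, and it becomes arbitrarily demanding as $p_{\min}\to0$. Without training error, Corollary~\ref{cor:flow} replaces it by a condition of order $V^{1-T}$ that does not involve $p$ and cannot be weakened. This answers the question of the exact minimum ratio when stability means global attraction to a single equilibrium for every real distribution.

\section{Practical Convergence Criteria}

\subsection{Choosing the Anchor Weight}

For $T<1$, the least anchor weight that works for all teachers is $1-1/L_V(T)$. For fixed $T$, equation~\eqref{eq:L} gives
\[
L_V(T)\sim\Big(\frac{(1-T)V}{2T}\Big)^{1-T}\qquad(V\to\infty).
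\]
At $T=1/2$ and $V=50{,}000$, the exact data ratio is about $158$, whereas $2V^2/T=10^{10}$.

\subsection{Choosing the Temperature}

For fixed $\alpha$, the function $V^*(\alpha,T)$ increases from $2$ to $\infty$ on $1-\alpha\le T<1$. So there is a least safe temperature $T_{\min}$. Taking logarithms in $V^*=V$ gives
\[
1-T_{\min}\sim\frac{\log(1/(1-\alpha))}{\log V}\qquad(V\to\infty).
\]
For the weight $\alpha=0.3$ used in the examples of~\cite{FC}, the largest safe vocabularies are as follows.
\begin{center}
\begin{tabular}{c|cccc}
\toprule
$T$ & $0.7$ & $0.8$ & $0.9$ & $0.95$\\
\midrule
$\lfloor V^*\rfloor$ & $2$ & $7$ & $143$ & $12{,}534$\\
\bottomrule
\end{tabular}
\end{center}
By Remark~\ref{rem:place}, the restriction disappears if each student is trained at the temperature at which it will later be read.

\section{Conclusion}
\label{sec:conclusion}

Below unit temperature, anchoring gives a unique, globally attracting fixed point for every teacher exactly when $(1-\alpha)L_V(T)\le1$. The square of the same product is the worst-case convergence rate. Both facts come from one extremal configuration, in which two tied tokens compete for mass above a flat tail.

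\subsection{Future Directions}

\begin{itemize}
\item \emph{Individual teachers.} Our threshold is exact in the worst case. A particular teacher may tolerate a weaker anchor.
\item \emph{Limited capacity.} Shared parameters couple different inputs, which our analysis treats separately.
\item \emph{Truncated sampling.} Top-$k$ and nucleus sampling are discontinuous, so the Hessian comparison does not apply to them.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{FC}
A.~R. Flouro and S.~P. Chadwick, ``Recursive meta-distillation: An axiomatic framework for iterative knowledge refinement,'' arXiv:2601.13100, 2026.

\bibitem{Hinton}
G.~Hinton, O.~Vinyals, and J.~Dean, ``Distilling the knowledge in a neural network,'' arXiv:1503.02531, 2015.

\bibitem{GT}
B.~Gharesifard and P.~Tabuada, ``Preventing model collapse when training LLMs with synthetic data,'' 2025. Cited as described in~\cite{MSGT}.

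\bibitem{MSGT}
M.~Marchi, J.~P. Silvestre, B.~Gharesifard, and P.~Tabuada, ``Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data,'' arXiv:2609.18878, 2026.

\bibitem{Heat}
M.~Marchi, S.~Soatto, P.~Chaudhari, and P.~Tabuada, ``Heat death of generative models in closed-loop learning,'' arXiv:2404.02325, 2024.

\bibitem{GG}
T.~Gottfried and S.~Grosskinsky, ``Wages and capital returns in a generalized P\'olya urn,'' arXiv:2401.17688, 2024.

\bibitem{YR}
A.~L. Yuille and A.~Rangarajan, ``The concave-convex procedure,'' \emph{Neural Computation}, vol.~15, no.~4, pp.~915--936, 2003.

\bibitem{BBT}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Mathematics of Operations Research}, vol.~42, no.~2, pp.~330--348, 2017.

\bibitem{LFN}
H.~Lu, R.~M. Freund, and Y.~Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM Journal on Optimization}, vol.~28, no.~1, pp.~333--354, 2018.

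\end{thebibliography}

\section*{Appendix A: Two Limits on Three Tokens}

Take $T=1/2$, $\alpha=8/15$ and $p=(3/8,3/8,1/4)$. The teacher supplies more than half of every target, but $V^*=2+30/49<3$. For $x=(1/2,1/3,1/6)$ we have $\Phi(x)=(9,4,1)/14$, and
\[
F(x)=\frac{(3,3,2)}{15}+\frac{(9,4,1)}{30}=x .
\]
By symmetry, $(1/3,1/2,1/6)$ is also fixed. Solving~\eqref{eq:secular} and multiplying by $\beta\gamma$ gives the eigenvalues of the Jacobian on the simplex at either point:
\[
\frac{24\pm6\sqrt2}{35}\approx0.928\ \text{ and }\ 0.443 .
\]
Both fixed points are attracting. The teacher gives the first two tokens equal probability, yet a student that starts near either point ends up preferring one of them in the ratio $3:2$.

\end{document}
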